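\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\g}{\mathrm{g}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\dom}{\operatorname{dom}}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\title{Error amplification by inexact proximal operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An approximation of a proximal operator is usually judged by its uniform distance $\sigma$ to the exact operator. We ask how far from stationarity its iterates can keep returning. For convex problems in $\RR^N$ with a finite infimum, we prove that all late iterates of the proximal point and forward-backward algorithms have residual at most $C16^N\sigma$, where $C$ is an absolute constant. An exponential factor is necessary. It occurs, from almost every starting point, for an approximation that is $(1+\delta)$-Lipschitz, with $\delta$ arbitrarily small, and whose only fixed point is the exact minimizer. We then classify the six types of approximation studied by Lauga and Vaiter: four of them can amplify their error exponentially in $N$, and the other two by a factor of at most $2$ in every dimension. Finally, we show that $k$ proximal point steps amplify the error at worst by a factor of order $\min\{\sqrt{\log k},\exp(\Theta(N))\}$.
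\end{abstract}

\section{Introduction}
Many proximal operators are only available through an inner solver, a sampling scheme or a trained network. Lauga and Vaiter \cite{LV} recently compared six models of such approximations using three criteria: the distance to the exact operator (\emph{quality}), the Lipschitz constant (\emph{regularity}), and the existence of a fixed point near a minimizer (\emph{admissibility}). We study a fourth criterion, which concerns whole orbits. An approximation can do well on the first three and be exponentially bad on the fourth.

\paragraph{Context of the paper.} We minimize $F=f+\phi$ on $\RR^N$ under the following standing assumption.
\begin{assumption}\label{ass}
The function $\phi$ is proper, l.s.c.\ and convex. The function $f$ is convex and has an $L$-Lipschitz gradient, with $0\le L\le1$. Moreover $\inf F>-\infty$.
\end{assumption}
The step size is absorbed in $f$ and $\phi$, so $L\le 1$ is the usual step size condition. Let $T=\prox_\phi\circ(\Id-\nabla f)$. Given an approximation $\g$ of $\prox_\phi$, we consider the iteration and its \emph{residual}
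\begin{equation}\label{eq:algo}
x_{k+1}=\g(x_k-\nabla f(x_k)),\qquad R_k=\|x_k-Tx_k\|.
\end{equation}
The proximal point algorithm is the case $f=0$. The residual measures stationarity for the true problem, since $\mathrm{dist}(0,\partial F(Tx_k))\le R_k$.

Suppose that $\|\g-\prox_\phi\|\le\sigma$ everywhere. A fixed point of \eqref{eq:algo} then has residual at most $\sigma$, and a descent argument gives $\liminf R_k=O(\sigma)$ along any orbit. The orbit need not converge, however, and the residual can grow again after it has become small. The results of \cite[Section 4]{LV} do not address this, since they require strong convexity or a nonexpansive $\g$.

\paragraph{Related works.} The classical theory assumes summable errors \cite{Rock}, or gives bounds in which the errors accumulate \cite{SLB,BTB}. Salzo and Villa \cite{SV} found that the choice of error model changes the guarantees available for accelerated methods. For persistent errors, it is known that an approximate solution is reached at some iteration \cite{Zas}, and that the iterates of gradient-type methods approach a neighborhood of the critical set which depends on the function \cite{SZav,RB}. The closest result of this kind is due to Bolte, Le, Moulines and Pauwels \cite{BLMP}. For the subgradient method with small steps on a semialgebraic function, they bound the radius of this neighborhood by $C\sigma^\rho$, where $C$ and $\rho$ depend on the function. Recent works also treat bounded errors by Tikhonov regularization \cite{LMT}, and give sharp stationarity estimates for an inexact proximal-gradient step \cite{Mei}. We are not aware of an earlier bound on $\limsup R_k/\sigma$ that is uniform over convex functions.

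There is a parallel with the last iterate of the subgradient method, whose optimality gap carries a logarithm of the number $k$ of steps \cite{SZ,HLPR,ZG}. Beretta, Cesari, Colomboni and Paudice \cite{BCCP} showed that for constant steps this logarithm disappears in fixed dimension. There the dependence on $N$ is polynomial, and it saturates when $N$ is of order $\log k$. Here it is exponential, and it saturates when $N$ is of order $\log\log k$. An older estimate that is uniform over convex functions in finite dimension is the bound on the length of steepest descent curves \cite{MP}.

\paragraph{Contributions.} We answer the following question.
\begin{quote}
\emph{By what factor can the iteration \eqref{eq:algo} amplify the error of $\g$ in the long run, and does this factor depend on the type of approximation?}
\end{quote}
Let $\psi$ be the convex potential such that $\prox_\phi=\nabla\psi$. For convex $\phi$ and precision $\epsilon>0$, the six types of \cite{LV} are:
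\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $\g(y)=\prox_\phi(y)+e(y)$, with $\|e(y)\|\le\epsilon$;
\item $\g(y)=\prox_\phi(y+r(y))$, with $\|r(y)\|\le\epsilon$;
\item $y-\g(y)\in\partial_\epsilon\phi(\g(y))$;
\item $\g=\nabla\psi_\epsilon$ is $L_\epsilon$-Lipschitz and $|\psi_\epsilon-\psi|\le\epsilon$ (we require this on all of $\RR^N$);
\item $\g(y)\in\partial_\epsilon\psi(y)$;
\item $\g(y)$ is the mean of the density proportional to $\exp(-(\phi+\frac12\|\cdot-y\|^2)/\epsilon)$, for real-valued $\phi$ \cite{OHF}.
\end{enumerate}
Each type satisfies $\|\g-\prox_\phi\|\le\sigma$ for the quality $\sigma$ established in \cite{LV} and recalled in Table~\ref{tab}.

\begin{definition}\label{def:amp}
The \textbf{amplification factor} of a class of approximations in dimension $N$ is the supremum of $\limsup_{k\to\infty}R_k/\sigma$ over all $(f,\phi)$ satisfying Assumption~\ref{ass}, all $\g$ in the class and all $x_0\in\RR^N$.
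\end{definition}

Our main results are the following.
\begin{itemize}[itemsep=0pt]
\item The amplification factor is always finite, and at most $10^6\cdot16^N$ (Theorem~\ref{th:upper}). No error bound, minimizer or boundedness of the iterates is needed.
\item For types (a), (b) and (e) it is at least $\frac1{10}\exp(N/45)$ when $N\ge20$. This remains true if $\g$ is required to be $(1+\delta)$-Lipschitz with $\Fix\g=\argmin\phi$ (Theorem~\ref{th:lower}).
\item For type (c) it is at most $2$ in every dimension, even for discontinuous $\g$ (Theorem~\ref{th:c}).
\end{itemize}
Types (c) and (e) have almost identical entries in \cite[Table 1]{LV}, so the new criterion separates them sharply. Table~\ref{tab} gives the full classification. In Section~\ref{sec:algos} we determine how many steps the amplification takes, and we show that the Douglas-Rachford algorithm has no finite amplification factor.

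\begin{table}[ht]
\centering
\begin{tabular}{|c|c|l|}\hline
 & \textbf{Quality} $\sigma$ & \textbf{Amplification factor}\\\hline
(a) & $\epsilon$ & $\exp(\Theta(N))$ (Th.~\ref{th:upper} and \ref{th:lower})\\\hline
(b) & $\epsilon$ & $\exp(\Theta(N))$ (Th.~\ref{th:upper} and \ref{th:lower})\\\hline
(c) & $\sqrt\epsilon$ & between $1$ and $2$ (Th.~\ref{th:c})\\\hline
(d) & $2\sqrt{L_\epsilon\epsilon}$ & $\exp(\Theta(N))$ (Prop.~\ref{prop:d}); at most $1$ for convex $\psi_\epsilon$ (Prop.~\ref{prop:f})\\\hline
(e) & $\sqrt{2\epsilon}$ & $\exp(\Theta(N))$ (Th.~\ref{th:upper} and \ref{th:lower})\\\hline
(f) & $\sqrt{N\epsilon}$ & at most $1$ (Prop.~\ref{prop:f})\\\hline
\end{tabular}
\caption{\label{tab}Quality \cite{LV} and amplification factor of the six types, for convex $\phi$.}
\end{table}

\paragraph{Notations.} The norm $\|\cdot\|$ is Euclidean, $\mathbb B(x,r)$ is a closed ball, and $t_+=\max\{t,0\}$. The vectors $\mathbf b_0,\mathbf b_1,\dots$ are orthonormal, and we identify $\CC$ with $\RR^2$. We write $p\in\partial_\epsilon h(x)$ when $h\ge h(x)+\langle p,\cdot-x\rangle-\epsilon$. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

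\section{Optimization background}
\subsection{Proximal operators and their approximations}
We use the following standard facts \cite{BC}. We have $z=\prox_\phi(x)$ if and only if $x-z\in\partial\phi(z)$. The Moreau envelope $u(x)=\min_z\phi(z)+\frac12\|z-x\|^2$ and the potential $\psi=\frac12\|\cdot\|^2-u=(\phi+\frac12\|\cdot\|^2)^*$ are convex and have $1$-Lipschitz gradients, with $\nabla u=\Id-\prox_\phi$. If $h$ is convex with a $1$-Lipschitz gradient, then $\Id-\nabla h$ is nonexpansive and
\begin{equation}\label{eq:smooth}
h(y)\ge h(x)+\langle\nabla h(x),y-x\rangle+\tfrac12\|\nabla h(y)-\nabla h(x)\|^2.
\end{equation}
In particular $T$ is nonexpansive. If $\nu$ is a norm, then $\partial\nu(tz)=\partial\nu(z)\subset\partial\nu(0)$ for $t>0$, and $\langle p,z\rangle=\nu(z)$ for $p\in\partial\nu(z)$.

\begin{lemma}\label{lm:types}
An approximation of type (b) with quality $\sigma$ is also of type (a) and of type (e), with the same quality.
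\end{lemma}
\begin{proof}
For type (a), use that $\prox_\phi$ is nonexpansive. For type (e), let $p=\nabla\psi(y+r)$ with $\|r\|\le\sigma$. Convexity and the descent lemma give, for all $x$,
\[
\psi(x)\ge\psi(y+r)+\langle p,x-y-r\rangle\ge\psi(y)+\langle p,x-y\rangle-\sigma^2/2.
\]
So $p\in\partial_\epsilon\psi(y)$ with $\sqrt{2\epsilon}=\sigma$.
\end{proof}

\subsection{Inexact orbits}
\begin{definition}
Let $\sigma>0$. A sequence $(x_k)$ is a \textbf{$\sigma$-orbit} if $\|x_{k+1}-Tx_k\|\le\sigma$ for all $k$.
\end{definition}
Any approximation of quality $\sigma$ generates $\sigma$-orbits. Along a $\sigma$-orbit we set
\[
p_j=x_j-Tx_j,\qquad w_j=x_j-\nabla f(x_j),\qquad v_j=w_{j-1}-w_j,
\]
so that $R_j=\|p_j\|$. We also use the values of the forward-backward envelope of \cite{PB},
\[
\Psi_j=f(x_j)-\tfrac12\|\nabla f(x_j)\|^2+u(w_j).
\]

\begin{lemma}\label{lm:env}
Along a $\sigma$-orbit, the following inequalities hold for all indices for which they are defined:
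\begin{align}
\Psi_i&\ge\Psi_j+\langle p_j,w_i-w_j\rangle,\label{eq:sub}\\
2(\Psi_{j-1}-\Psi_j)&\ge R_j^2+\|v_j\|^2-2\sigma\|v_j\|-\sigma^2,\label{eq:desc}\\
\frac1k\sum_{j=1}^kR_j^2&\le2\sigma^2+\frac{2(\Psi_0-\inf F)}k,\label{eq:mean}\\
R_j&\le R_{j-1}+2\sigma.\label{eq:step}
\end{align}
\end{lemma}
\begin{proof}
Put $a_j=\nabla f(x_j)$ and $b_j=\nabla u(w_j)=w_j-Tx_j$, so that $p_j=a_j+b_j$. Inequality \eqref{eq:smooth} for $f$ can be written
\[
f(x_i)-\tfrac12\|a_i\|^2\ge f(x_j)-\tfrac12\|a_j\|^2+\langle a_j,w_i-w_j\rangle.
\]
Adding \eqref{eq:smooth} for $u$ gives
\begin{equation}\label{eq:substrong}
\Psi_i\ge\Psi_j+\langle p_j,w_i-w_j\rangle+\tfrac12\|b_i-b_j\|^2,
\end{equation}
which implies \eqref{eq:sub}. Let $e=x_j-Tx_{j-1}$ and $\beta=b_{j-1}-b_j$. Then $v_j-p_j=\beta-e$, $\|e\|\le\sigma$ and $\|\beta\|\le\|v_j\|$. By \eqref{eq:substrong},
\[
2(\Psi_{j-1}-\Psi_j)\ge2\langle p_j,v_j\rangle+\|\beta\|^2=R_j^2+\|v_j\|^2+2\langle\beta,e\rangle-\|e\|^2,
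\]
which proves \eqref{eq:desc}. The right-hand side of \eqref{eq:desc} is at least $R_j^2-2\sigma^2$, and the descent lemma gives
\[
\Psi_j=f(x_j)-\langle a_j,p_j\rangle+\tfrac12R_j^2+\phi(Tx_j)\ge F(Tx_j)\ge\inf F.
\]
Summing yields \eqref{eq:mean}. Finally, $R_j\le\sigma+\|Tx_{j-1}-Tx_j\|\le\sigma+\|x_{j-1}-x_j\|\le2\sigma+R_{j-1}$.
\end{proof}

\section{Amplification factors of the approximations}
\subsection{A bound common to all types}
We first show that the vector $p_j$ can only grow by turning away from its earlier directions. We then show that $\RR^N$ leaves room for only $O(N)$ doublings of its length.

\begin{lemma}\label{lm:turn}
Consider a $\sigma$-orbit and indices $i<l$ such that $R_i\ge\sigma$ and $R_j\ge R_i$ for all $i<j\le l$. Then
\[
\Big\langle\frac{p_i}{R_i},\frac{p_l}{R_l}\Big\rangle\le\frac{R_i}{R_l}+6\sqrt{\frac\sigma{R_i}}.
\]
\end{lemma}
\begin{proof}
Let $n=l-i$. All sums run over $i<j\le l$. Put
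\[
\bar v=\frac1n\sum v_j=\frac{w_i-w_l}n,\qquad D=\frac1n\sum\|v_j-p_i\|.
\]
Summing \eqref{eq:desc}, and using $R_j\ge R_i$ and then \eqref{eq:sub}, we get
\[
\sum\big(R_i^2+\|v_j\|^2-2\sigma\|v_j\|-\sigma^2\big)\le2(\Psi_i-\Psi_l)\le2\sum\langle p_i,v_j\rangle.
\]
Consequently
\[
D^2\le\frac1n\sum\|v_j-p_i\|^2\le\sigma^2+\frac{2\sigma}n\sum\|v_j\|\le\sigma^2+2\sigma(R_i+D).
\]
Thus $(D-\sigma)^2\le4\sigma R_i$, and $\|\bar v-p_i\|\le D\le3\sqrt{\sigma R_i}$. Adding \eqref{eq:sub} for the pairs $(i,l)$ and $(l,i)$ gives $\langle p_l-p_i,\bar v\rangle\le0$. Therefore
\[
\langle p_l,p_i\rangle-R_i^2\le\langle p_l-p_i,p_i-\bar v\rangle\le2R_l\cdot3\sqrt{\sigma R_i},
\]
and we divide by $R_iR_l$.
\end{proof}

\begin{theorem}\label{th:upper}
Suppose that Assumption~\ref{ass} holds. Every $\sigma$-orbit in $\RR^N$ satisfies
\begin{equation}\label{eq:upper}
(\forall k\ge0),\quad R_k\le16^N\max\{R_0,10^6\sigma\}.
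\end{equation}
Moreover, $R_k\le10^6\cdot16^N\sigma$ for all $k>(\Psi_0-\inf F)/\sigma^2$.
\end{theorem}
\begin{proof}
Let $\rho=\max\{R_0,10^6\sigma\}$, $\eta=\sqrt{\sigma/\rho}\le10^{-3}$ and $n=4N$. Suppose that $R_k>2^n\rho$. For $0\le a<n$, let $i_a$ be the last index before $k$ such that $R_{i_a}\le2^a\rho$. By \eqref{eq:step},
\[
2^a\rho-2\sigma<R_{i_a}\le2^a\rho.
\]
Hence $i_0<\dots<i_{n-1}$, and Lemma~\ref{lm:turn} applies to every pair of these indices. Put $\theta_a=p_{i_a}/R_{i_a}$ and $t_{ab}=\langle\theta_a,\theta_b\rangle$. For $a<b$,
\begin{equation}\label{eq:gram}
t_{ab}\le\frac{2^{a-b}}{1-2^{1-b}\eta^2}+\frac{6\eta\,2^{-a/2}}{\sqrt{1-2\eta^2}}\le2^{a-b}+7\eta\,2^{-a/2}.
\end{equation}

We count these unit vectors by the polynomial method for spherical codes \cite{DGS}, with
\[
Q(t)=t(t+\tfrac12)^2=\tfrac14t+t^2+t^3.
\]
The sums $\sum_{a,b}t_{ab}=\|\sum_a\theta_a\|^2$ and $\sum_{a,b}t_{ab}^3=\|\sum_a\theta_a^{\otimes3}\|^2$ are nonnegative. The Gram matrix $(t_{ab})$ has trace $n$ and rank at most $N$, so $\sum_{a,b}t_{ab}^2\ge n^2/N$. It follows that
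\[
\sum_{a,b}Q(t_{ab})\ge4n.
\]
On the other hand, $Q\le0$ on $[-1,0]$, and $Q$ is increasing and $6$-Lipschitz on $[0,1]$. So \eqref{eq:gram} gives $Q(t_{ab})\le Q(2^{a-b})+42\eta\,2^{-a/2}$ for $a<b$, and
\[
\frac1n\sum_{a,b}Q(t_{ab})\le\sum_{j\in\mathbb Z}Q(2^{-|j|})+84\eta\sum_{a\ge0}2^{-a/2}\le\frac34+\frac53+\frac97+287\eta<4.
\]
This contradiction proves \eqref{eq:upper}. If $k>(\Psi_0-\inf F)/\sigma^2$, then \eqref{eq:mean} provides $j\le k$ with $R_j\le2\sigma$, and we apply \eqref{eq:upper} to the orbit started at $x_j$.
\end{proof}

\begin{remark}
Quadratic examples give no hint of exponential growth. If $f=0$ and $\phi$ is quadratic, then $p_k=(\Id-M)p_{k-1}+Me_k$, where $0\preceq M\preceq\Id$, $\|e_k\|\le\sigma$ and $p_k$ lies in the range of $M$. Working in an eigenbasis of $M$ gives $\limsup R_k\le\sqrt N\sigma$.
\end{remark}

\subsection{Approximations of type (a), (b) and (e)}\label{sec:lower}
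Let $\nu$ be a norm and suppose that $y\in\partial\nu(y)$. On the ray through $y$, the proximal point algorithm moves toward the origin with residual $\|y\|$. If a path of such vectors joins a short one to a long one, then small errors can steer the orbit from ray to ray while its residual grows. These vectors are critical points of $\nu-\frac12\|\cdot\|^2$, with critical values $\frac12\|y\|^2$. We therefore need a convex and quantitative version of Whitney's function that is not constant on an arc of critical points \cite{Wh}.

\paragraph{Construction of the norm.} We start from a snowflake curve, as in Assouad's embedding theorem \cite{As}. An explicit one is given in Appendix~\ref{app:snow}.

\begin{lemma}\label{lm:snow}
There is a map $V$ from $\RR$ to the unit sphere of $\RR^9$ such that $\|V(t)-V(s)\|\le C\sqrt{|t-s|}$ for all $s,t$, and $|\langle V(s),V(t)\rangle|\le1-|t-s|/9$ whenever $|t-s|\le4$.
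\end{lemma}

\begin{lemma}\label{lm:norm}
Let $m\ge1$ and $d\ge9(m+1)$ be integers, and let $A=\exp(m/5)$. There are a polyhedral norm $\nu$ on $\RR^d$ and a polygonal path $y:[0,\ell]\to\RR^d$, parametrized by arc length, such that
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $\|y(0)\|=A$, $\|y(\ell)\|=1$ and $\ell\le CA^2$;
\item $\partial\nu(y(s))\subset\mathbb B(y(s),\frac12)$ for all $s$, and $\partial\nu(y(s))=\{y(s)\}$ for $s\in\{0,\ell\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Define a Lipschitz curve $B$ from $[0,2m]$ to the unit sphere of $\RR^{m+1}$ by
\[
B(2j+t)=\cos(\pi t/4)\,\mathbf b_j+\sin(\pi t/4)\,\mathbf b_{j+1},\qquad 0\le j<m,\quad0\le t\le2.
\]
Then $B(s)\perp B(t)$ when $|t-s|\ge4$. Set
\[
q(t)=\exp(t/10)\,B(t)\otimes V(t)\in\RR^{9(m+1)}\subset\RR^d.
\]
Lemma~\ref{lm:snow} and the inequality $\exp(t/10)(1-t/9)\le\exp(-t/90)$ give
\begin{align}
|\langle q(s),q(t)\rangle|&\le\exp(-|t-s|/90)\,\|q(s)\|^2&&\text{for all }s,t,\label{eq:gap}\\
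\|q(t)-q(s)\|&\le C\|q(s)\|\sqrt{|t-s|}&&\text{for }|t-s|\le1.\label{eq:holder}
\end{align}
Let $h=1/\lceil C_0A^2\rceil$, where $C_0$ is a large absolute constant, and let $G=h\mathbb Z\cap[0,2m]$. Define
\[
\nu(z)=\max\Big\{\tfrac12\|z\|_\infty,\ \max_{t\in G}|\langle q(t),z\rangle|\Big\}.
\]
Let $y$ be the polygonal path through the points $q(t)$, $t\in G$, run from $q(2m)$ to $q(0)$.

We prove (ii). In this paragraph the constants $C$ do not depend on $C_0$. Consider a point $z=(1-\lambda)q(s)+\lambda q(s+h)$ of the path, and put $M=(1-\lambda)\|q(s)\|^2+\lambda\|q(s+h)\|^2\ge1$. Since $z$ is a convex combination of $q(s)$ and $q(s+h)$, \eqref{eq:holder} gives
\[
\nu(z)\ge\|z\|^2=M-\lambda(1-\lambda)\|q(s+h)-q(s)\|^2\ge(1-Ch)M.
\]
For $C_0$ large we have $\|z\|>\frac12$, so the term $\frac12\|z\|_\infty$ is not active. If $t\in G$ is at distance $\Delta$ from $[s,s+h]$, then $|\langle q(t),z\rangle|\le\exp(-\Delta/90)M$ by \eqref{eq:gap}. An active index $t$ therefore has $\Delta\le Ch$. By \eqref{eq:holder} it satisfies $\|q(t)-z\|\le CA\sqrt h\le\frac12$, for $C_0$ large. As $\|q(t)\|\ge1$, this also gives $\langle q(t),z\rangle>0$. So $\partial\nu(z)$ is the convex hull of the active vectors $q(t)$, and lies in $\mathbb B(z,\frac12)$. At a vertex $z=q(s)$, \eqref{eq:gap} shows that only $t=s$ is active.

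Finally, \eqref{eq:holder} gives $\ell\le C\sqrt h\sum_{t\in G}\exp(t/10)\le CA/\sqrt h\le CA^2$.
\end{proof}

\paragraph{A closed orbit.} Extend $y$ to $\RR$ by constants on both sides, and let $n=\lceil\exp(\ell)\rceil$. Define a Lipschitz loop by
\[
\zeta(t)=\begin{cases}t\,y(\ell),&0\le t\le n,\\(2n-t)\,y(\log(2n-t)),&n\le t<2n,\\0,&t=2n.\end{cases}
\]
Since $\nu$ is polyhedral and $y$ is polygonal, we can choose a step function $p(t)\in\partial\nu(\zeta(t))$ with $p=y(\ell)$ on $[0,n]$ and $p=y(0)$ on $[2n-1,2n]$. Every integer dilation of the loop carries an inexact orbit.

\begin{lemma}\label{lm:loop}
Let $\Lambda\ge1$ be an integer. Put $z_j=\Lambda\zeta(j/\Lambda)$ and $e_j=z_{j+1}-z_j+p((j+1)/\Lambda)$. Then
\[
z_{j+1}=\prox_\nu(z_j+e_j)\quad\text{and}\quad\|e_j\|\le2\qquad\text{for }0\le j<2n\Lambda.
\]
Moreover $z_0=z_{2n\Lambda}=0$, $z_{(2n-1)\Lambda}=\Lambda y(0)$ and $\prox_\nu(y(0))=0$.
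\end{lemma}
\begin{proof}
The recursion holds because $z_j+e_j-z_{j+1}\in\partial\nu(z_{j+1})$. For $j<n\Lambda$ we have $e_j=2y(\ell)$, and the last error is $0$. For the other indices, put $i=2n\Lambda-j-1\ge1$ and $y_i=y(\log(i/\Lambda))$. Then $z_{j+1}=iy_i$ and $z_j=(i+1)y_{i+1}$, so
\[
\|e_j\|\le\|p((j+1)/\Lambda)-y_i\|+(i+1)\|y_{i+1}-y_i\|\le\tfrac12+(i+1)\log(1+1/i)\le\tfrac12+2\log2<2.
\]
The last assertions follow from the definition of $\zeta$ and from $y(0)\in\partial\nu(0)$.
\end{proof}

For $\Lambda=1$ this is a periodic $2$-orbit through the point $y(0)$, where the residual is $A$.

\paragraph{A regular and admissible approximation.} We now generate these errors by a single slowly varying map, in such a way that almost every orbit follows the loop.

\begin{theorem}\label{th:lower}
Let $N\ge20$, $\sigma>0$ and $\delta>0$. There are a coercive convex function $\phi:\RR^N\to\RR$ and a $\delta$-Lipschitz map $r:\RR^N\to\mathbb B(0,\sigma)$ such that $\g=\prox_\phi\circ(\Id+r)$ has the following properties:
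\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $\g$ is of types (a), (b) and (e), with quality $\sigma$;
\item $\g$ is $(1+\delta)$-Lipschitz and $\Fix\g=\argmin\phi=\{0\}$;
\item for every $x_0$ outside a subspace of codimension $2$, the iterates $x_{k+1}=\g(x_k)$ satisfy
\[
\limsup_{k\to\infty}\|x_k-\prox_\phi(x_k)\|\ge\frac\sigma{10}\exp(N/45).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Replacing $\phi$ by $s^2\phi(\cdot/s)$ and $r$ by $s\,r(\cdot/s)$ dilates all orbits by $s$, so we may take $\sigma=3$. We use the objects above with $d=N-2$ and $m=\lfloor d/9\rfloor-1\ge(N-19)/9$. Then $A/2\ge\frac3{10}\exp(N/45)$, and it is enough to obtain residuals of at least $A/2$.

\emph{Step 1: slowly varying errors.} Choose $\alpha>0$ with $\nu\ge\alpha\|\cdot\|$. If $z^+=\prox_\nu(z)$, then $\langle z-z^+,z^+\rangle=\nu(z^+)\ge\alpha\|z^+\|$, whence
\begin{equation}\label{eq:shrink}
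\|\prox_\nu(z)\|\le(\|z\|-\alpha)_+.
\end{equation}
Fix an integer $\tau\ge2n+1/\alpha$ and put $P=\tau\Lambda$. Prolong the orbit of Lemma~\ref{lm:loop} by $e_j=0$ and $z_{j+1}=0$ for $2n\Lambda\le j<P$.

Let $e=\zeta'+p$ on $[0,2n]$ and $e=0$ on $(2n,\tau]$. Outside finitely many points, this function is bounded by $2$, and it is Lipschitz on each of the remaining intervals. So, as $\Lambda\to\infty$, we have $e_j=e(j/\Lambda)+O(1/\Lambda)$ for all but a bounded number of indices $j$. By mollification there is a Lipschitz $\tau$-periodic function $\tilde e$ with $\|\tilde e\|\le2$ and $\int_0^\tau\|e-\tilde e\|<\frac1{10}$. By convergence of Riemann sums, for all large $\Lambda$,
\begin{equation}\label{eq:riemann}
(\forall\beta\in[0,1]),\quad\sum_{j=0}^{P-1}\Big\|e_j-\tilde e\Big(\frac{j+\beta}\Lambda\Big)\Big\|\le\frac\Lambda9.
\end{equation}

\emph{Step 2: definition of $\phi$ and $r$.} Write $x=(z,\xi)\in\RR^d\times\CC$. The variable $\xi$ will serve as a clock. Set
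\[
\mu=1/P,\qquad\omega=\exp(2\pi\ii/P),\qquad\kappa=2\big((1+\mu)\omega-1\big),\qquad\rho=P/15.
\]
Then $|\kappa|\le2(1+2\pi)/P\le1/\rho$. Let $\Pi$ be the projection onto the disc $\{|\xi|\le\rho\}$. Define $H:\CC\to\RR^d$ in polar coordinates by $H(s\exp(\ii\theta))=\min\{1,s\}\,\tilde e(\tau\theta/2\pi)$. This map is Lipschitz and does not depend on $\Lambda$. Put
\[
\phi(z,\xi)=\nu(z)+\frac\mu2|\xi|^2,\qquad r(z,\xi)=\big(H(\xi/\rho),\ \kappa\Pi(\xi)\big).
\]
We have $\|r\|\le\sqrt5<3$, and the Lipschitz constant of $r$ is $O(1/\Lambda)$. Fix $\Lambda\ge6$ so large that this constant is at most $\delta$ and \eqref{eq:riemann} holds. Then $\g$ is $(1+\delta)$-Lipschitz, (i) follows from Lemma~\ref{lm:types}, and
\[
\g(z,\xi)=\Big(\prox_\nu\big(z+H(\xi/\rho)\big),\ \frac{\xi+\kappa\Pi(\xi)}{1+\mu}\Big).
\]

\emph{Step 3: the clock.} Let $(z_j',\xi_j)$ be an orbit of $\g$ with $\xi_0\ne0$. Since $|1+\kappa|\ge1+2\mu$, the modulus $|\xi_j|$ grows geometrically until it reaches $\rho$. When $|\xi_j|\ge\rho$,
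\[
\xi_{j+1}=\frac{\xi_j}{|\xi_j|}\Big(2\rho\,\omega+\frac{|\xi_j|-2\rho}{1+\mu}\Big),
\qquad\text{so}\qquad
\big||\xi_{j+1}|-2\rho\big|\le\frac{\big||\xi_j|-2\rho\big|}{1+\mu}.
\]
We still have $|\xi_{j+1}|\ge\rho$. This follows from the last inequality if $|\xi_j|\le2\rho$, and from $\operatorname{Re}\omega\ge0$ otherwise. Hence $|\xi_j|\to2\rho$ and $\arg(\xi_{j+1}/\xi_j)\to2\pi/P$, both geometrically. After discarding finitely many iterates, there is thus $\beta\in[0,1)$ such that $\xi_j-2\rho\exp(2\pi\ii(j+\beta)/P)\to0$. Therefore
\begin{equation}\label{eq:clock}
H(\xi_j/\rho)-\tilde e\big((j+\beta)/\Lambda\big)\to0.
\end{equation}
This step also shows that a fixed point of $\g$ has $\xi=0$. It then satisfies $z=\prox_\nu(z)$, so $z=0$. Since $\g(0)=0$, (ii) holds.

\emph{Step 4: the orbit follows the loop.} By \eqref{eq:riemann} and \eqref{eq:clock}, for all large $i$,
\[
\sum_{j=0}^{P-1}\|H(\xi_{iP+j}/\rho)-e_j\|\le\Lambda/8.
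\]
Define $z''_0=z'_{iP}$ and $z''_{j+1}=\prox_\nu(z''_j+e_j)$. As $\prox_\nu$ is nonexpansive, for $0\le j\le P$ we have
\[
\|z'_{iP+j}-z''_j\|\le\Lambda/8\qquad\text{and}\qquad\|z''_j-z_j\|\le\|z'_{iP}\|.
\]
In particular $\|z''_{2n\Lambda}\|\le\|z'_{iP}\|$. The remaining steps of $(z_j'')$ have no error, and there are at least $\Lambda/\alpha$ of them. So \eqref{eq:shrink} yields
\[
\|z'_{(i+1)P}\|\le(\|z'_{iP}\|-\Lambda)_++\Lambda/8.
\]
It follows that $\|z'_{iP}\|\le\Lambda/8$ for all large $i$. Hence, in each late period, some iterate $z'$ satisfies $\|z'-\Lambda y(0)\|\le\Lambda/4$.

Let $z^+=\prox_\nu(z')$ and suppose that $\|z'-z^+\|<A/2$. Then $\|z^+-\Lambda y(0)\|\le\Lambda A/3$, so $\|z^+\|\le\frac43\Lambda A$ and
\[
\tfrac23\Lambda A^2\le\langle y(0),z^+\rangle\le\nu(z^+)=\langle z'-z^+,z^+\rangle<\tfrac A2\cdot\tfrac43\Lambda A,
\]
a contradiction. The residual is thus at least $A/2$ infinitely often.
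\end{proof}

\paragraph{Nonexpansive approximations.} The Lipschitz constant $1+\delta$ in Theorem~\ref{th:lower} cannot be replaced by $1$.
\begin{proposition}\label{prop:ne}
If $\g$ is nonexpansive and has quality $\sigma$, then $\limsup R_k\le(2+\sqrt2)\sigma$.
\end{proposition}
\begin{proof}
The step length $\|x_{k+1}-x_k\|$ is nonincreasing and differs from $R_k$ by at most $\sigma$. By \eqref{eq:mean}, $\liminf R_k\le\sqrt2\sigma$.
\end{proof}

\subsection{Approximations of type (c)}
For this type the dimension plays no role, and no regularity of $\g$ is needed. The proof compares averages over the last $n$ iterates, a device we borrow from Shamir and Zhang \cite{SZ}.

\begin{theorem}\label{th:c}
Suppose that Assumption~\ref{ass} holds and that $\g$ is of type (c). For all $k\ge1$ and $y\in\dom\phi$,
\begin{equation}\label{eq:c}
\Big(1-\frac L2\Big)R_k^2\le2\epsilon+\frac{2\|x_0-y\|^2}{k^2}+\frac{4(F(y)-\inf F)}k.
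\end{equation}
In every dimension, the amplification factor of type (c) lies between $1$ and $2$.
\end{theorem}
\begin{proof}
We have $x_{j-1}-\nabla f(x_{j-1})-x_j\in\partial_\epsilon\phi(x_j)$. Together with the convexity of $f$ and the descent lemma, this gives, for all $z$,
\begin{equation}\label{eq:three}
F(x_j)-F(z)\le\epsilon+\tfrac12\|x_{j-1}-z\|^2-\tfrac12\|x_j-z\|^2-\tfrac{1-L}2\|x_j-x_{j-1}\|^2.
\end{equation}
Fix $k$ and redefine $x_{k+1}=Tx_k$. Then \eqref{eq:three} holds for $j=k+1$ without the term $\epsilon$. Put $s_n=F(x_{k+1-n})-F(x_{k+1})$ for $0\le n\le k$, and $S_n=s_0+\dots+s_{n-1}$, so that $S_1=0$.

Let $1\le n\le k$, $i=k+1-n$ and $D=\|x_i-x_{k+1}\|$. Sum \eqref{eq:three} over $i<j\le k$ with $z=x_{k+1}$, and then over $i<j\le k+1$ with $z=x_i$. This gives
\[
S_n\le(n-1)\epsilon+\tfrac12D^2-\tfrac12R_k^2,\qquad
S_n-ns_n\le(n-1)\epsilon-\tfrac12D^2-\tfrac{1-L}2R_k^2.
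\]
Adding the two inequalities eliminates $D$, and we obtain
\[
\frac{S_{n+1}}{(n+1)(n+2)}-\frac{S_n}{n(n+1)}=\frac{ns_n-2S_n}{n(n+1)(n+2)}\ge\frac{(1-L/2)R_k^2-2(n-1)\epsilon}{n(n+1)(n+2)}.
\]
We sum over $n$, using
\[
\sum_{n=1}^k\frac1{n(n+1)(n+2)}=\frac{k(k+3)}{4(k+1)(k+2)},\qquad
\sum_{n=1}^k\frac{n-1}{n(n+1)(n+2)}=\frac{k(k-1)}{4(k+1)(k+2)}.
\]
The result is
\[
k(k+3)(1-L/2)R_k^2\le2k(k-1)\epsilon+4S_{k+1}.
\]
Summing \eqref{eq:three} over $1\le j\le k$ with $z=y$ gives $S_{k+1}\le k\epsilon+\frac12\|x_0-y\|^2+k(F(y)-\inf F)$, and \eqref{eq:c} follows. In particular $\limsup R_k\le2\sqrt\epsilon$.

For the lower bound, take $f=0$, $\phi=\sqrt\epsilon\,\|\cdot\|$ and $\|x_0\|=\sqrt\epsilon$. Since $0\in\partial_\epsilon\phi(x_0)$, we may set $\g(x_0)=x_0$ and $\g=\prox_\phi$ elsewhere. Then $R_k=\sqrt\epsilon$ for all $k$.
\end{proof}

\subsection{Approximations of type (d) and (f)}
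Both types are gradients. This property alone does not prevent amplification.

\begin{proposition}\label{prop:d}
For $N\ge18$, the amplification factor of type (d) is at least $c\exp(N/45)$.
\end{proposition}
\begin{proof}
Take $f=0$, $\phi=\nu$, and the closed orbit of Lemma~\ref{lm:loop} with $d=N$, $m=\lfloor N/9\rfloor-1$ and $\Lambda=1$. By removing sub-loops, we obtain a cycle of distinct points $\bar z_j$ that contains $y(0)$. The vectors $\eta_j=\bar z_{j+1}-\prox_\nu(\bar z_j)$ have norm at most $2$.

Fix a smooth function $\chi:\RR\to[0,1]$ that equals $1$ near $0$ and vanishes outside $[-1,1]$. Choose $0<h\le1$ so that the balls $\mathbb B(\bar z_j,h)$ are disjoint, and put
\[
\psi_\epsilon(x)=\psi(x)+\sum_j\langle\eta_j,x-\bar z_j\rangle\,\chi\big(\|x-\bar z_j\|^2/h^2\big).
\]
Then $\g=\nabla\psi_\epsilon$ is of type (d) with $\epsilon=2h$ and $L_\epsilon=1+C/h$, so $\sigma\le C$. Since $\g(\bar z_j)=\bar z_{j+1}$, the residual along this cycle returns periodically to $A\ge c\exp(N/45)$.
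\end{proof}

If $\psi_\epsilon$ is convex, then $\g$ is the exact proximal operator of another function, and a standard descent argument applies. Such arguments are used for learned operators in \cite{HLP}, and type (f) at fixed $\epsilon$ is studied in \cite{NLMV,CPV}. We include the proof to complete Table~\ref{tab}.

\begin{proposition}\label{prop:f}
If $\g$ is of type (d) with $\psi_\epsilon$ convex, or of type (f), then $\limsup R_k\le\sigma$.
\end{proposition}
\begin{proof}
For type (f) we have $\g=\nabla\psi_\epsilon$, where $\psi_\epsilon$ is the convex function
\[
\psi_\epsilon(y)=\epsilon\log\int_{\RR^N}\exp\Big(\frac{\langle y,z\rangle-\phi(z)-\frac12\|z\|^2}\epsilon\Big)\frac{dz}{(2\pi\epsilon)^{N/2}}.
\]
The numerator in the exponential is $1$-strongly concave in $z$, with maximum $\psi(y)$, so $\psi_\epsilon\le\psi$. Moreover $\g$ is nonexpansive \cite[Section 3.6]{LV}, and we take $L_\epsilon=1$.

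In both cases, $\phi_\epsilon:=\psi_\epsilon^*-\frac12\|\cdot\|^2$ satisfies $\phi_\epsilon\ge\phi-\epsilon$, and $x_{k+1}$ minimizes the $1/L_\epsilon$-strongly convex function $\phi_\epsilon+\frac12\|\cdot-w_k\|^2$. Comparing with $x_k$ and using the descent lemma for $f$, we get for $k\ge1$
\[
(f+\phi_\epsilon)(x_{k+1})+\frac{\|x_{k+1}-x_k\|^2}{2L_\epsilon}\le(f+\phi_\epsilon)(x_k).
\]
Hence $x_{k+1}-x_k\to0$, and we conclude with $R_k\le\|x_{k+1}-x_k\|+\sigma$.
\end{proof}

\section{Consequences for inexact proximal algorithms}\label{sec:algos}
\subsection{Proximal point algorithm}
The loop of Section~\ref{sec:lower} takes up to $\exp(CA^2)$ steps to reach the residual $A$. We show that no orbit is substantially faster, in any dimension.

\begin{proposition}\label{prop:log}
Let $f=0$ and $k\ge1$. Every $\sigma$-orbit satisfies
\begin{equation}\label{eq:log}
R_k^2\le R_0^2+\sigma^2\Big(1+\frac13+\dots+\frac1{2k-1}\Big).
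\end{equation}
If $N\ge k+1$, equality is attained for every value of $R_0$ and $\sigma$.
\end{proposition}
\begin{proof}
Let $z_j=\prox_\phi(x_j)$. We count time backward and put, for $0\le n\le k$,
\[
P_n=p_{k-n}\in\partial\phi(z_{k-n}),\qquad X_n=z_{k-n}-z_k,\qquad s_n=\phi(z_{k-n})-\phi(z_k).
\]
For $n<k$, the vector $\eta_n=P_n-(X_{n+1}-X_n)=x_{k-n}-z_{k-n-1}$ has norm at most $\sigma$. Convexity gives
\[
s_n\le\langle P_n,X_n\rangle,\qquad s_{n+1}-s_n\ge\langle P_n,X_{n+1}-X_n\rangle.
\]
For $n\ge1$, let $Y_n=X_n/n$ and $E_n=2s_n/n-\|Y_n\|^2$. Then
\[
E_1\ge2\langle P_0,X_1\rangle-\|X_1\|^2\ge R_k^2-\sigma^2,\qquad E_k\le2\langle P_k,Y_k\rangle-\|Y_k\|^2\le R_0^2.
\]
For $1\le n<k$, put $\Delta=Y_{n+1}-Y_n$, so that $X_{n+1}-X_n=Y_n+(n+1)\Delta$. We have
\[
\frac{s_{n+1}}{n+1}-\frac{s_n}n=\frac{s_{n+1}-s_n-s_n/n}{n+1}\ge\langle P_n,\Delta\rangle,
\]
and therefore
\[
E_{n+1}-E_n\ge2\langle P_n-Y_n,\Delta\rangle-\|\Delta\|^2=(2n+1)\|\Delta\|^2+2\langle\eta_n,\Delta\rangle\ge-\frac{\sigma^2}{2n+1}.
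\]
Summing over $n$ proves \eqref{eq:log}. The equality case is given in Appendix~\ref{app:eq}.
\end{proof}

\begin{theorem}\label{th:joint}
Let $\mathcal A(N,k)$ be the supremum of $R_k/\sigma$ over all $\phi$ on $\RR^N$ and all $\sigma$-orbits started at a minimizer, with $f=0$. For all $N\ge1$ and $k\ge2$,
\[
c\min\big\{\sqrt{\log k},\ \exp(N/45)\big\}\le\mathcal A(N,k)\le C\min\big\{\sqrt{\log k},\ 16^N\big\}.
\]
\end{theorem}
\begin{proof}
The upper bound follows from \eqref{eq:upper} and \eqref{eq:log} with $R_0=0$.

For $\Lambda=1$, the orbit of Lemma~\ref{lm:loop} goes from the origin to a point with residual $A=\exp(m/5)$ in fewer than $2n\le\exp(C_1A^2)$ steps, where $C_1$ is absolute. It may first wait at the origin. So $\mathcal A(N,k)\ge A/2$ whenever $9(m+1)\le N$ and $C_1A^2\le\log k$. The largest such $m\ge1$ gives the lower bound. If there is no such $m$, the minimum on the left is bounded by an absolute constant. It then suffices to note that $\mathcal A(N,k)\ge1$: take $\phi=\sigma\|\cdot\|$ and a single error, at the last step.
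\end{proof}

A dimension of order $\log\log k$ is thus necessary and sufficient to reach the order of the dimension-free bound \eqref{eq:log}.

\subsection{Proximal splitting algorithms}
\paragraph{Forward-backward splitting.} Theorem~\ref{th:upper} concerns arbitrary $\sigma$-orbits. It therefore allows $\g$ to change with $k$, and it allows bounded errors in $\nabla f$. Applied to the tails of an orbit, it shows that $R_k\to0$ whenever the errors tend to zero, however slowly, and even if the iterates are unbounded.

For $\phi=0$, the theorem gives $\limsup\|\nabla f(x_k)\|\le C16^N\sigma$ for gradient descent with errors bounded by $\sigma$. An exponential factor is necessary here too. Indeed, if $f$ is the Moreau envelope of the function in Theorem~\ref{th:lower}, then a gradient step on $f$ is the proximal step of that theorem.

\paragraph{Douglas-Rachford splitting.} The analogue of Theorem~\ref{th:upper} fails for this algorithm, already in the plane. Let $f$ and $\phi$ be the indicator functions of the lines $\RR$ and $\omega\RR$ in $\CC$, where $\omega=\exp(\ii\theta)$ and $0<\theta<\pi/2$. The exact operator is $T_{DR}x=\cos\theta\,\omega x$ \cite{BBNPW}. With $\g=\prox_\phi+e$ it becomes
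\[
\tfrac12\big(\Id+(2\g-\Id)\circ(2\prox_f-\Id)\big)(x)=T_{DR}x+e(\bar x).
\]
Take $e(y)=\sigma\omega\bar y/|y|$ for $y\neq0$ and $e(0)=0$. On the circle $|x|=\sigma/(1-\cos\theta)$, the inexact operator is the rotation $x\mapsto\omega x$. All iterates started on this circle have residual
\[
|x-T_{DR}x|=|x|\sin\theta=\sigma\cot(\theta/2),
\]
which is unbounded as $\theta\to0$. Since $T_{DR}$ is firmly nonexpansive, Theorem~\ref{th:upper} does not extend to general averaged operators.

\section{Conclusion}
For convex problems in finite dimension, a persistent proximal error eventually leaves the residual of the forward-backward algorithm below a multiple of that error, uniformly over all objectives. The best multiple depends on the type of error. It is exponential in the dimension for types (a), (b), (d) and (e), and at most $2$ for types (c) and (f). This supports the preference for type (c) expressed in \cite{LV}, also when the error cannot be driven to zero. Theorem~\ref{th:lower} and Proposition~\ref{prop:ne} show in addition that a Lipschitz constant close to $1$ does not give the protection that nonexpansiveness gives.

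The exponential factor is a long-time effect. By Proposition~\ref{prop:log}, the proximal point algorithm needs a number of steps that is doubly exponential in $N$ to build it up, and over practical horizons \eqref{eq:log} is the relevant bound. We have not determined the base of the exponential, which lies between $\exp(1/45)$ and $16$, nor the exact constant for type (c). Our results also leave aside the weakly convex penalties considered in \cite{LV}.

\appendix
\section{Additional results}
\subsection{Proof of Lemma~\ref{lm:snow}}\label{app:snow}
Following Assouad's method, we distribute the scales of a lacunary series among several coordinates. Define $W=(W_0,\dots,W_3):\RR\to\CC^4$ by
\[
W_l(t)=\sum_{n\ge0,\ n\equiv l\ (\mathrm{mod}\ 4)}2^{-n}\exp(\ii4^nt).
\]
Then $|W_l|\le\frac{16}{15}2^{-l}$, so $\|W\|^2\le\frac{68}{45}$. With $h=|t-s|$,
\[
\|W(t)-W(s)\|\le\sum_{n\ge0}2^{-n}\min\{2,4^nh\}\le C\sqrt h.
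\]
Suppose now that $0<h\le4$. Choose $n\ge0$ such that $\theta=4^nh\in(1,4]$, and let $l\equiv n$ modulo $4$. In $W_l(t)-W_l(s)$, the term of index $n$ has modulus $2^{-n}\cdot2\sin(\theta/2)$. The terms of lower index contribute at most $2^{-n}\theta/15$, and those of higher index at most $2^{-n}\cdot2/15$. On $[1,4]$ we have
\[
2\sin\frac\theta2-\frac{\theta+2}{15}\ \ge\ \frac12+\frac{2\theta}9\ \ge\ \frac23\sqrt\theta.
\]
The first inequality holds at $\theta=1$ and $\theta=4$, hence in between by concavity. The second is the arithmetic-geometric mean inequality. Thus $\|W(t)-W(s)\|\ge\frac23\sqrt h$.

Set $V=\big(W/\sqrt2,\ (1-\|W\|^2/2)^{1/2}\big)\in\CC^4\times\RR$. This is a unit vector whose last coordinate is at least $\sqrt{11/45}$, so $V$ inherits the H\"older bound of $W$. For $h\le4$,
\[
\langle V(s),V(t)\rangle\le1-\tfrac14\|W(t)-W(s)\|^2\le1-\frac h9,
\]
and
\[
\langle V(s),V(t)\rangle\ge-\frac{34}{45}+\frac{11}{45}\ge-\frac59\ge-\Big(1-\frac h9\Big).
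\]
This proves the lemma. \qed

\subsection{Equality in Proposition~\ref{prop:log}}\label{app:eq}
Choose $\gamma_0,\dots,\gamma_{k-1}\ge0$ such that $\sum_{i=n}^{k-1}\gamma_i^2=\sigma^2/(2n+1)^2$ for $0\le n<k$. For $0\le n\le k$, define
\[
P_n=R_0\mathbf b_k+\sum_{i=n}^{k-1}(i+1)\gamma_i\mathbf b_i,\qquad
X_n=n\Big(R_0\mathbf b_k+\sum_{i=n}^{k-1}(i+1-n)\gamma_i\mathbf b_i\Big),
\]
and let $\phi=\max\{0,\langle P_0,\cdot\rangle,\dots,\langle P_k,\cdot\rangle\}$. The coordinates of $X_n$ are nonnegative and vanish below the index $n$. From the index $n$ on, the coordinates of $P_n$ dominate those of every $P_j$. Hence $P_n\in\partial\phi(X_n)$, and the points $x_{k-n}=X_n+P_n$ satisfy $\prox_\phi(x_{k-n})=X_n$. They form a $\sigma$-orbit, because for $n<k$ the vector
\[
x_{k-n}-\prox_\phi(x_{k-n-1})=X_n+P_n-X_{n+1}=(2n+1)\sum_{i=n}^{k-1}\gamma_i\mathbf b_i
\]
has norm $\sigma$. The first residual is $\|P_k\|=R_0$, and the last one satisfies
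\[
\|P_0\|^2-R_0^2=\sum_{i=0}^{k-1}(i+1)^2\gamma_i^2=\sum_{n=0}^{k-1}(2n+1)\sum_{i=n}^{k-1}\gamma_i^2=\sum_{n=0}^{k-1}\frac{\sigma^2}{2n+1}.
\]
This is equality in \eqref{eq:log}. \qed

\end{document}
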